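\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}_N}
\newcommand{\dipw}{\hat{\mu}_{\mathrm{DIPW}}}
\newcommand{\ddr}{\hat{\mu}_{\mathrm{DDR}}}

\title{A Short Proof of Convergence Rates for Deep Doubly Robust Estimation with Nonprobability Survey Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonprobability sample can be reweighted to estimate a population mean once its sampling scores have been learned with the help of a reference probability sample. Dai, Luo, Lou, Wang and Lu learn the scores with a deep neural network (DNN), and state the rate $\gamma_N\log^2N$ for the fitted logit and for two estimators of the mean. Here $N$ is the population size and $\gamma_N=N^{-\alpha}$ is determined by smoothness. We give a short proof in which one exponential moment and a union bound replace empirical process theory. Under the original design condition it yields $\gamma_N\log^{3/2}N+N^{-1/4}$, which contains the stated rate when $\alpha\le1/4$. When $\alpha>1/4$ the original statements are false in general: an example shows that the exponent $1/4$ cannot be improved. For Poisson, simple random, stratified and rejective reference samples, the same proof gives $\gamma_N\log^{3/2}N$ for every $\alpha$, without the original design condition.
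\end{abstract}

\section*{R\'esum\'e}
Dai, Luo, Lou, Wang et Lu \'enoncent la vitesse $\gamma_N\log^2N$, o\`u $\gamma_N=N^{-\alpha}$, pour un estimateur neuronal du score d'\'echantillonnage et pour deux estimateurs d'une moyenne. Nous donnons une preuve courte, fond\'ee sur un moment exponentiel et sur l'in\'egalit\'e de Boole. Sous leur condition sur le plan de sondage, elle fournit $\gamma_N\log^{3/2}N+N^{-1/4}$, donc la vitesse annonc\'ee si $\alpha\le1/4$. Un contre-exemple montre que les \'enonc\'es sont faux en g\'en\'eral si $\alpha>1/4$. Pour les plans de Poisson, al\'eatoire simple, stratifi\'e et r\'ejectif, nous obtenons $\gamma_N\log^{3/2}N$ pour tout $\alpha$.

\section{Introduction}\label{sec:intro}

Volunteer panels and similar sources record outcomes cheaply, but their units enter with unknown probabilities. A probability survey of the same population can supply the covariate information needed to correct for this selection. The correction may be made by calibration \citep{DS92}, by mass imputation \citep{Kim21}, or by estimating the participation probabilities. For the last purpose, \citet{CLW20} introduced a pseudo-likelihood and a doubly robust estimator built on it. \citet{Dai26} maximize that pseudo-likelihood over sparse deep neural networks (DNNs). Their Theorem 1 states the rate $\gamma_N\log^2N$ for the fitted logit, where $\gamma_N=N^{-\alpha}$. Their Theorem 2 transfers this rate to an inverse-probability weighted (DIPW) estimator and a doubly robust (DDR) estimator of the mean.

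Three approaches to such rates are relevant here. The first is the theory of empirical processes \citep{VW96}, applied to networks by \citet{ZMW22}, among others. It is the route of \citet{Dai26}, whose argument is the only earlier one we know for these estimators. They combine a Glivenko--Cantelli theorem, a consistency theorem for maximizers, a bracketing maximal inequality and a peeling theorem. For logistic regression with independent observations, \citet{YT24} give a more direct proof in Hellinger distance. However, that proof still relies on bracketing integrals, and it does not treat survey weights.

The second approach takes the square root of the likelihood ratio and applies Markov's inequality over a discrete set of candidates \citep{BC91,WS95,Zh06}. It is elementary, but it uses a true likelihood, which a survey-weighted criterion is not.

The third approach studies the survey weights themselves. \citet{CBP16} use negative association to bound the risk of Horvitz--Thompson risk minimizers. \citet{HW21} state uniform limit theorems for general designs. A counterexample to their global theorems and corrections have recently appeared, and a uniform sub-Gaussian condition on the design is among the remedies discussed \citep{Comment26,Corr26}.

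We apply the second approach to the unobserved census likelihood and handle the survey weights with the same union bound. This gives three contributions. First, both theorems are reduced to two short lemmas, with no chaining, peeling or preliminary consistency step. The only result quoted in these proofs is the deterministic approximation theorem of \citet{SH20}, which the original proof also needs. Second, we find what the original design condition, Condition C8, implies. It gives the stated rate when $\alpha\le1/4$. When $\alpha>1/4$ both statements admit a counterexample, so no proof can cover them as printed. Third, we obtain the stated rate for every $\alpha$, with a smaller logarithmic factor, under the usual single-stage designs.

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:method} defines the estimators and states the two theorems. Section~\ref{sec:designs} examines the design conditions, and Section~\ref{sec:conclusion} concludes. All conditions and proofs are in the Appendix, where Sections~\ref{app:l1}--\ref{app:t2} form the complete proof of the two theorems.

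\section{Basic set-up}\label{sec:setup}

\subsection{Nonprobability sample and probability sample}

The population $\F=\{(x_i,y_i):1\le i\le N\}$ consists of independent copies of a pair $(X,Y)\in[0,1]^r\times\mathbb{R}$, and the target is $\mu_y=N^{-1}\sum_iy_i$. We observe $(x_i,y_i)$ on a nonprobability sample $S_A$ of size $n_A$, and $x_i$ on a probability sample $S_B$ of size $n_B$. Put
\[
R_i=I(i\in S_A),\qquad \pi_i^B=P(i\in S_B\mid\F)>0,\qquad w_i=I(i\in S_B)/\pi_i^B .
\]
The probabilities $\pi_i^B$ are known. With $\psi(z)=\log(1+e^z)$, the unknown sampling scores are
\[
\pi_i^A=P(R_i=1\mid\F)=\psi'\{g_0(x_i)\}=\{1+e^{-g_0(x_i)}\}^{-1}.
\]
\citet{Dai26} describe the two samples both as independent and as disjoint, which cannot hold together when all inclusion probabilities are positive. Our theorems need neither property. Our counterexample uses independent samples.

\subsection{Norms and order notation}

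For an array $z=(z_1,\ldots,z_N)$, let $\bar z=N^{-1}\sum_iz_i$ and $\|z\|_N^2=N^{-1}\sum_iz_i^2$. For a function $f$, the norm $\|f\|_N$ refers to the array $f(x_i)$. As in \citet{Dai26}, $\|f\|_{L^2}^2=Ef(X)^2$. We write $a_N\lesssim b_N$ for $a_N=O(b_N)$, and $a_N\asymp b_N$ when the reverse bound also holds. The statement $Z_N\le O_p(b_N)$ means that the positive part of $Z_N$ is $O_p(b_N)$.

\section{Methodology and asymptotic property}\label{sec:method}

\subsection{Estimation of sampling scores by DNN}

Consider the ReLU networks $g(x)=W_Kh_K+v_K$, where $h_0=x$ and $h_{k+1}=(W_kh_k+v_k)_+\in\mathbb{R}^{p_{k+1}}$ for $0\le k<K$. The class $\G$ consists of those with all parameters in $[-1,1]$, at most $s$ nonzero parameters, and $\|g\|_\infty\le D$ on $[0,1]^r$. Define the census log-likelihood and the design error by
\[
\ell(g)=\sum_{i=1}^N\big[R_ig(x_i)-\psi\{g(x_i)\}\big],\qquad
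\Delta(g)=\sum_{i=1}^N(w_i-1)\psi\{g(x_i)\}.
\]
The estimator $\hat g$ is a maximizer over $\G$ of the observable pseudo-log-likelihood
\[
\ell^*(g)=\sum_{i\in S_A}g(x_i)-\sum_{i\in S_B}w_i\psi\{g(x_i)\}=\ell(g)-\Delta(g),
\]
and the estimated scores are $\hat\pi_i^A=\psi'\{\hat g(x_i)\}$.

\subsection{Deep doubly robust estimation}

For an array $z$, let
\[
A(z)=\frac1N\sum_{i=1}^N\frac{R_iz_i}{\hat\pi_i^A},\qquad B(z)=\frac1N\sum_{i=1}^Nw_iz_i .
\]
Given fitted values $\hat m_i=m(x_i,\hat\beta)$ from a parametric working model, which may be misspecified, the two estimators of $\mu_y$ are
\begin{equation}\label{eq:est}
\dipw=\frac{A(y)}{A(1)},\qquad \ddr=\frac{A(y-\hat m)}{A(1)}+\frac{B(\hat m)}{B(1)} .
\end{equation}

\subsection{Asymptotic property}

The composite H\"older class $\mathcal{H}$ consists of the functions $f_q\circ\cdots\circ f_0$ on $[0,1]^r$ of the following kind. Each $f_i$ is defined on a cube $[a_i,b_i]^{d_i}$ with $|a_i|,|b_i|\le M$. Each of its components depends on at most $\tilde d_i$ coordinates and has H\"older norm of order $\gamma_i$ at most $M$. Set
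\[
\tilde\gamma_i=\gamma_i\prod_{k>i}\min(\gamma_k,1),\qquad
\alpha=\min_{0\le i\le q}\frac{\tilde\gamma_i}{2\tilde\gamma_i+\tilde d_i}<\frac12,\qquad
\gamma_N=N^{-\alpha},\qquad \rho_N=\gamma_N\log^{3/2}N .
\]
We use either of two conditions on the design of $S_B$. Condition C8 is the original one, $\sup_{g\in\G}|\Delta(g)|=O_p(\sqrt N)$. Condition C8$'$ asks that the vector $(w_i-1)$ be sub-Gaussian. The conditions are stated in full in Section~\ref{app:cond}.

\begin{theorem}[Convergence rate of $\hat g$]\label{thm:1}
Suppose that Assumptions A1--A3 and B1--B2 hold. Then
\[
\|\hat g-g_0\|_{L^2}+\|\hat g-g_0\|_N=O_p(\delta_N),\qquad
\delta_N=\begin{cases}\rho_N+N^{-1/4}&\text{under Condition C8},\\ \rho_N&\text{under Condition C8}'.\end{cases}
\]
\end{theorem}

\begin{theorem}[Convergence rates of $\dipw$ and $\ddr$]\label{thm:2}
In either case of Theorem~\ref{thm:1}, suppose also that Conditions C1, C2, C4--C6 and C9 hold. Then
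\[
|\dipw-\mu_y|=O_p(\delta_N),\qquad |\ddr-\mu_y|=O_p(\delta_N).
\]
\end{theorem}

We have $\delta_N=o(\gamma_N\log^2N)$ under C8 if $\alpha\le1/4$, and under C8$'$ for every $\alpha$. In these cases the conclusions of Theorems 1 and 2 of \citet{Dai26} follow.

\section{Application to sampling designs}\label{sec:designs}

The results of this section are not used to prove the theorems. They show which designs are covered and why the remaining case cannot be proved.

\begin{proposition}[Standard designs]\label{prop:na}
Suppose that, given $\F$, the indicators $I(i\in S_B)$ are negatively associated, and that $\pi_i^B\ge\pi_*$ for a constant $\pi_*>0$. Then Condition C8$'$ holds.
\end{proposition}

Negative association holds for Poisson sampling, simple random sampling without replacement, rejective sampling, and independent use of these within strata \citep{JP83,CBP16}. Conditions C1 and C5 supply the bound $\pi_*$ for all populations outside an event of vanishing probability, and such an event does not affect $O_p$ statements.

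\begin{proposition}[The exponent $1/4$ is sharp under C8]\label{prop:cex}
Let $r=1$, and fix any class $\mathcal{H}$ and any architecture satisfying B1. There are a superpopulation, a design and a working model that satisfy A1--A3, B2 and all of C1--C9, and a constant $c_0>0$, such that with probability tending to one
\[
\|\hat g-g_0\|_{L^2}\ge c_0N^{-1/4},\qquad
\dipw-\mu_y=\ddr-\mu_y\ge c_0N^{-1/4}/\log N .
\]
\end{proposition}

Both original statements therefore fail when $\alpha>1/4$. The gap is the step in the proof of their Theorem 1 where a local fluctuation bound for $\ell$ is asserted for $\ell^*$ as well. Condition C8 bounds $\Delta(g)-\Delta(g_0)$, but the bound does not shrink as $g$ approaches $g_0$.

The covariate in this example has countably many values. If $X$ has finitely many values, C8 does give the full rate (Remark~\ref{rem:finite}). For a covariate with a bounded density, C8 cannot be met at all, so replacing it by C8$'$ loses nothing.

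\begin{proposition}[C8 excludes continuous covariates]\label{prop:empty}
Suppose that B1 and C1 hold and that some coordinate of $X$ has a bounded density. Then, for every design, $N^{-1/2}\sup_{g\in\G}|\Delta(g)|\to\infty$ in probability.
\end{proposition}

\section{Concluding remarks and discussion}\label{sec:conclusion}

The proof is short for two reasons. A sparse network class can be discretized at scale $1/N$ at only a logarithmic cost, so one finite set suffices. In addition, one exponential moment controls the superpopulation norm and the finite-population norm together. The weighted estimators need the second norm, and no separate comparison of the two is required.

The results concern an exact maximizer of the pseudo-likelihood, as do the original statements. They give rates rather than limiting distributions. Under C8$'$ we do not claim that the rate for $\ddr$ is optimal. Designs with clusters of growing size may violate C8$'$, and Proposition~\ref{prop:cex} shows that two clusters of size about $\sqrt N$ can already slow the estimators down.

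\appendix
\renewcommand{\thesubsection}{\thesection\arabic{subsection}}
\section{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theHequation}{A\arabic{equation}}
\setcounter{equation}{0}

After listing the conditions, we prove two lemmas and the two theorems. A third lemma and the proofs of the propositions come last.

\subsection{Regularity conditions}\label{app:cond}

The labels follow \citet{Dai26}, except that C8$'$ is not in their list.

\begin{description}
\item[Assumptions A1--A3.] Given $\F$, the $R_i$ are independent Bernoulli variables with means $\pi_i^A=\psi'\{g_0(x_i)\}$.
\item[Assumption B1.] $C_0\log N\le K\lesssim\log N$, $s\asymp N\gamma_N^2\log N$, and $N\gamma_N^2\lesssim p_k\lesssim N$ uniformly for $1\le k\le K$. The constant $D\ge\max(M,1)$ is fixed, and $C_0$ is specified before \eqref{eq:approx}.
\item[Assumption B2.] $g_0\in\mathcal{H}$. In particular, $\|g_0\|_\infty\le D$.
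\item[Condition C1.] $n_A/N\to f_A\in(0,1)$ and $n_B/N\to f_B\in(0,1)$ in probability.
\item[Condition C2.] For some $\beta^*$, we have $\hat\beta-\beta^*=O_p(N^{-1/2})$, and $m_i^*=m(x_i,\beta^*)$ satisfies $\|m^*\|_N=O_p(1)$. On a neighborhood of $\beta^*$, $\|\partial m(x,\beta)/\partial\beta\|\le h(x)$, where $N^{-1}\sum_ih(x_i)=O_p(1)$.
\item[Condition C4.] $B(u)-\bar u=O_p(N^{-1/2})$ for $u_i=x_i$, $y_i$, $m_i^*$ and $\partial m(x_i,\beta^*)/\partial\beta$.
\item[Condition C5.] $N\pi_i^A/n_A$ and $N\pi_i^B/n_B$ lie between two positive constants.
\item[Condition C6.] $\|y\|_N=O_p(1)$, $N^{-1}\sum_i\|x_i\|^3=O_p(1)$, and $\sum_i\pi_i^A(1-\pi_i^A)x_ix_i^\top$ is positive definite.
\item[Condition C8.] For each fixed $D$, $\sup_{g\in\G}|\Delta(g)|=O_p(\sqrt N)$.
\item[Condition C8$'$.] There is a constant $\nu>0$ such that, for all $u\in\mathbb{R}^N$,
\[
E\Big[\exp\Big\{\sum_iu_i(w_i-1)\Big\}\,\Big|\,\F\Big]\le\exp\Big(\nu\sum_iu_i^2\Big).
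\]
\item[Condition C9.] The scores $\hat\pi_i^A$ are truncated to $[\epsilon_N,1-\epsilon_N]$, where $\epsilon_N\to0$.
\end{description}

The original Conditions C3 and C7 bound second derivatives of $m$ and derivatives of the logistic link. We do not need to assume them.

Three points implicit in the original argument are written out above. First, A3 is worded there for pairs of units, while the likelihood and the empirical process bounds use mutual independence. Second, B1 is printed with only upper bounds on $K$ and $s$, which would allow $s=1$; the lower bounds are those of the approximation theorem that the proof invokes. Third, C2 includes the properties of the working model at $\beta^*$ that are used in the original proof for $\ddr$.

We quote the following approximation result, established in the proof of Theorem 1 of \citet{SH20}; see also the correction by \citet{SV24}. There is a constant $C_0$, depending only on $\mathcal{H}$, such that under B1--B2, for all large $N$, some nonrandom $\tilde g\in\G$ satisfies
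\begin{equation}\label{eq:approx}
\|\tilde g-g_0\|_\infty\lesssim\gamma_N .
\end{equation}
The proofs of the theorems use the lower bounds on the architecture only through $\|\tilde g-g_0\|_{L^2}\lesssim\rho_N$. If one grants only the weaker approximation error $O(\gamma_N\log^2N)$ used by \citet{Dai26}, they remain valid with $\rho_N=\gamma_N\log^2N$.

\subsection{Lemma 1 and proof}\label{app:l1}

The first lemma is a union bound. The count by rounding parameters is standard; compare Lemma 5 of \citet{SH20}.

\begin{lemma}\label{lem:union}
Assume B1. Let $Z_g$, $g\in\G$, be random variables such that, for all $g,g'\in\G$,
\[
Ee^{Z_g}\le1,\qquad |Z_g-Z_{g'}|\le L_NN\|g-g'\|_\infty ,
\]
where $L_N=O_p(1)$. Then $\sup_{g\in\G}Z_g\le O_p(N\rho_N^2)$.
\end{lemma}

\begin{proof}
Let $p=1+\max(r,p_1,\ldots,p_K)$. The entries of $h_k$ are at most $p^k$. If every parameter is moved within $[-1,1]$ by at most $\eta$, the largest change $e_k$ in layer $k$ satisfies $e_0=0$ and $e_{k+1}\le pe_k+\eta p^{k+1}$. The output thus changes by at most $(K+1)p^{K+1}\eta$. Choose $\eta$ to make this equal to $1/N$.

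Round all parameters toward zero to multiples of $\eta$, and keep one member of $\G$ for each rounded vector that occurs. Every $g\in\G$ is within $2/N$ of the resulting set $\G_0$ in the sup-norm. A rounded vector is specified by $s$ positions, each among at most $(K+1)p^2$, and $s$ values, each among at most $3/\eta$. Hence
\[
\log|\G_0|\le s\log\{3(K+1)p^2/\eta\}\lesssim sK\log N\lesssim N\rho_N^2 .
\]
By Markov's inequality, $P(\max_{\G_0}Z_g>\log|\G_0|+t)\le e^{-t}$. Finally, $\sup_{\G}Z_g\le\max_{\G_0}Z_g+2L_N$.
\end{proof}

\subsection{Lemma 2 and proof}

The second lemma is the classical Hellinger affinity computation, arranged to retain both norms. Put
\[
Q(g)=\|g-g_0\|_N^2+\|g-g_0\|_{L^2}^2,\qquad c=\psi''(D)/16 .
\]

\begin{lemma}\label{lem:exp}
Assume A1--A3 and $\|g_0\|_\infty\le D$. For every $g\in\G$,
\[
E\exp\big[\tfrac12\{\ell(g)-\ell(g_0)+cNQ(g)\}\big]\le1 .
\]
\end{lemma}

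\begin{proof}
Consider one unit and suppress the argument $x$. Let $u=g-g_0$, and let $\lambda=Ru-\psi(g)+\psi(g_0)$ be the unit's contribution to $\ell(g)-\ell(g_0)$. Since $E(e^{Rt}\mid x)=\exp\{\psi(g_0+t)-\psi(g_0)\}$ and $\psi''\ge16c$ on $[-D,D]$,
\[
E(e^{\lambda/2}\mid x)=\exp\Big\{\psi\Big(\frac{g+g_0}{2}\Big)-\frac{\psi(g)+\psi(g_0)}{2}\Big\}\le e^{-2cu^2}.
\]
We have $cu^2\le D^2e^{-D}/4\le1$, and $e^{-t}\le1-t/2$ on $[0,1]$. Therefore
\[
Ee^{(\lambda+cu^2)/2}\le Ee^{-cu^2}\le1-\tfrac c2\|u\|_{L^2}^2\le\exp\big(-\tfrac c2\|u\|_{L^2}^2\big).
\]
Multiply over the $N$ independent units.
\end{proof}

\subsection{Proof of Theorem 1}

Since $0<\psi'<1$, the maps $\ell$ and $Q$ are Lipschitz on $\G$ for the sup-norm, with constants $N$ and $8D$. Lemma~\ref{lem:union} therefore applies to the exponent in Lemma~\ref{lem:exp}. At $g=\hat g$ it gives
\[
cNQ(\hat g)\le\{\ell(g_0)-\ell(\tilde g)\}+\{\ell(\tilde g)-\ell(\hat g)\}+O_p(N\rho_N^2).
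\]
The first difference is a sum of $N$ independent terms. The $i$th is bounded in absolute value by $|\tilde g(x_i)-g_0(x_i)|$. Its mean is $E\{\psi(\tilde g)-\psi(g_0)-\psi'(g_0)(\tilde g-g_0)\}$, which lies between $0$ and $\|\tilde g-g_0\|_{L^2}^2/8$ because $0<\psi''\le1/4$. By \eqref{eq:approx}, the sum has mean and variance $O(N\rho_N^2)$. As $N\rho_N^2\to\infty$, it is $O_p(N\rho_N^2)$. The second difference is at most $\Delta(\tilde g)-\Delta(\hat g)$, because $\hat g$ maximizes $\ell-\Delta$. Thus, for any design,
\begin{equation}\label{eq:basic}
cNQ(\hat g)\le\Delta(\tilde g)-\Delta(\hat g)+O_p(N\rho_N^2).
\end{equation}

Under C8, the right side is $O_p(\sqrt N+N\rho_N^2)$, which proves the first case.

Under C8$'$, we subtract a quadratic offset, a device familiar from least squares \citep{LRS15}. Let $t=c/(4\nu)$ and
\[
Z_g=t\{\Delta(\tilde g)-\Delta(g)\}-\nu t^2N\|g-\tilde g\|_N^2 .
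\]
Then $Ee^{Z_g}\le1$ by C8$'$, since $\psi$ is $1$-Lipschitz. The Lipschitz hypothesis of Lemma~\ref{lem:union} holds with $L_N=tN^{-1}\sum_i|w_i-1|+4D\nu t^2$, which is $O_p(1)$ because $E|w_i-1|\le2$. Hence
\[
\Delta(\tilde g)-\Delta(\hat g)\le\tfrac c4N\|\hat g-\tilde g\|_N^2+O_p(N\rho_N^2)\le\tfrac c2NQ(\hat g)+O_p(N\rho_N^2),
\]
where the last step uses $\|\hat g-\tilde g\|_N^2\le2Q(\hat g)+2Q(\tilde g)$ and $EQ(\tilde g)\lesssim\rho_N^2$. Substitution in \eqref{eq:basic} gives $Q(\hat g)=O_p(\rho_N^2)$. \qed

\subsection{Proof of Theorem 2}\label{app:t2}

Since $|\hat g|\le D$, the truncation in C9 is inactive for large $N$, and $1/\hat\pi_i^A=1+e^{-\hat g(x_i)}$. Let $z$ be an array determined by $\F$ with $\|z\|_N=O_p(1)$. The map $t\mapsto e^{-t}$ is $e^D$-Lipschitz on $[-D,D]$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:A}
|A(z)-\bar z|\le\Big|\frac1N\sum_i\Big(\frac{R_i}{\pi_i^A}-1\Big)z_i\Big|+e^D\|z\|_N\|\hat g-g_0\|_N=O_p(\delta_N).
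\end{equation}
Here the average has mean zero and variance at most $e^D\|z\|_N^2/N$ given $\F$, and the last term is bounded by Theorem~\ref{thm:1}. Taking $z=y$ and $z=1$ proves the claim for $\dipw$.

For $\ddr$, note that $B(m^*)=\overline{m^*}+O_p(N^{-1/2})$ by C4. Also $B(1)=1+O_p(N^{-1/2})$: take $g=0$ in C8, or take $u_i\equiv\pm N^{-1/2}$ in C8$'$ and apply Markov's inequality. By C2 and the mean value theorem, $N^{-1}\sum_i|\hat m_i-m_i^*|=O_p(N^{-1/2})$. The weights satisfy $1/\hat\pi_i^A\le1+e^D$ and, by C1 and C5, $\max_iw_i=O_p(1)$. Replacing $\hat m$ by $m^*$ in \eqref{eq:est} thus costs $O_p(N^{-1/2})$. Now \eqref{eq:A} with $z=y-m^*$ yields
\[
\ddr=(\bar y-\overline{m^*})+\overline{m^*}+O_p(\delta_N)=\mu_y+O_p(\delta_N),
\]
as claimed. \qed

\begin{remark}\label{rem:finite}
If $X$ has finite support, both theorems hold under C8 with $\delta_N=\rho_N$. For a support point $x$ and a small fixed $\varepsilon>0$, apply C8 to the networks $0$ and $(\varepsilon-\|\cdot-x\|_1)_+$. This gives $\sum_{i:x_i=x}(w_i-1)=O_p(\sqrt N)$. Hence $|\Delta(\tilde g)-\Delta(\hat g)|\le O_p(\sqrt N)\{Q(\hat g)^{1/2}+\rho_N\}$, and \eqref{eq:basic} gives $Q(\hat g)=O_p(\rho_N^2)$. The proof of Theorem~\ref{thm:2} is unchanged.
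\end{remark}

\subsection{Proof of Proposition 1}

Condition on $\F$, and split $\sum_iu_i(w_i-1)=S_++S_-$ according to the sign of $u_i$. For negatively associated $I_i$, we have $E\prod_if_i(I_i)\le\prod_iEf_i(I_i)$ whenever the $f_i\ge0$ are all increasing or all decreasing \citep{JP83}. Since $0\le w_i\le1/\pi_*$, Hoeffding's lemma \citep{Ho63} gives $Ee^{2u_i(w_i-1)}\le\exp\{u_i^2/(2\pi_*^2)\}$. Therefore
\[
Ee^{S_++S_-}\le\big(Ee^{2S_+}\,Ee^{2S_-}\big)^{1/2}\le\exp\Big(\frac1{4\pi_*^2}\sum_iu_i^2\Big),
\]
which is C8$'$ with $\nu=1/(4\pi_*^2)$. \qed

\subsection{Lemma 3 and proof}

The two negative results need some explicit members of $\G$. Let $b=\lceil(N\gamma_N^2)^{1/3}\rceil$, which grows like a positive power of $N$.

\begin{lemma}\label{lem:net}
Assume B1. Let $f$ be a composition of $O(1)$ continuous piecewise linear maps of $\mathbb{R}$. Suppose that each has $O(b)$ knots, and that its knots, slopes and value at zero are bounded by a fixed power of $N$. If $|f|\le D$ on $[0,1]$, then for large $N$ the function $f$, applied to any one coordinate of $x$, belongs to $\G$.
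\end{lemma}

\begin{proof}
Each map is a network with one hidden layer of $O(b)$ units. So $f$ is a network of bounded depth with $O(b^2)$ parameters, all bounded by a fixed integer power $\Lambda$ of $b$. Dividing $W_k$ by $\Lambda$ and $v_k$ by $\Lambda^{k+1}$ brings the parameters into $[-1,1]$ and divides the output by a bounded power of $b$. To undo this, take the positive and negative parts of the output and multiply each repeatedly by $b$, making $b$ copies in one layer and adding them in the next. Carry the two parts through the remaining layers and subtract. This uses width $O(b)$ and $O(b^2+K)$ nonzero parameters, which B1 allows.
\end{proof}

\subsection{Proof of Proposition 2}

\emph{Construction.} For $k\ge1$ and $j\in\{2k-1,2k\}$, let $X=1/j$ with probability $2^{-k-1}$, and on this event let $Y=y_{(j)}=2^{k/2}/k$. Then $EY^2=\sum_kk^{-2}<\infty$. Take $g_0=0$, so that $\pi_i^A=1/2$. Take $m(x,\beta)=\beta$, with $\hat\beta$ the mean of $y$ over $S_A$ and $\beta^*=EY$. Then $\ddr=\dipw$.

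Cell $j$ consists of the $N_j$ units with $x_i=1/j$, of which $n_j$ are in $S_A$. Call the two cells with $k=\lfloor\frac12\log_2N\rfloor$ special, and the others ordinary. The special cells have a common expected size $\kappa\asymp\sqrt N$ and a common outcome $y^*\asymp N^{1/4}/\log N$. In each of them, $N_j=\kappa+O_p(N^{1/4})$ and $n_j=\kappa/2+O_p(N^{1/4})$.

Given $\F$, draw $S_B$ independently of $S_A$ as follows. A fair coin selects one special cell to be included entirely, and the other is omitted. From each ordinary cell take a simple random sample of size $\lfloor N_j/2\rfloor$ or $\lceil N_j/2\rceil$, each with probability $1/2$. Then $\pi_i^B=1/2$ for all $i$. Let $\hat N_j$ be the sum of the $w_i$ over cell $j$. In ordinary cells, $|\hat N_j-N_j|\le\min(1,N_j)$.

\emph{The conditions.} Let $J$ be the largest index of a nonempty cell. Since $P(J>2k)\le N2^{-k}$, we have $2^{J/2}=O_p(N)$, and $J\le5\log_2N$ with probability tending to one. Thus $\sum_j|\hat N_j-N_j|=O_p(\sqrt N)$. This gives C8, the limit $n_B/N\to1/2$, and C4 for bounded arrays. For $u=y$, the ordinary cells contribute at most $\sum_{j\le J}y_{(j)}\lesssim2^{J/4}=O_p(\sqrt N)$ to $|\sum_i(w_i-1)y_i|$. The special cells contribute $y^*$ times the difference of their sizes, which is also $O_p(\sqrt N)$. So C4 holds. The other conditions, including C3 and C7, are immediate.

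\emph{The fitted logit.} We have
\[
\ell^*(g)=\sum_{j\le J}\big[n_jg(1/j)-\hat N_j\psi\{g(1/j)\}\big].
\]
When $J\le5\log_2N$, linear interpolation and Lemma~\ref{lem:net} show that members of $\G$ take arbitrary values in $[-D,D]$ at the points $1/j$, $j\le J$. Every maximizer therefore maximizes each summand separately. In the omitted cell $\hat N_j=0$, and $n_j>0$ with probability tending to one, so $\hat g(1/j)=D$. Consequently $\|\hat g-g_0\|_{L^2}^2\ge D^2\kappa/N\asymp N^{-1/2}$.

\emph{The mean.} Let $T_j=n_j\{1+e^{-\hat g(1/j)}\}$ be the total weight that $\dipw$ gives to cell $j$. Maximizing the $j$th summand shows that $T_j$ is the point of $[(1+e^{-D})n_j,(1+e^D)n_j]$ nearest to $\hat N_j$. This interval contains $2n_j$, so $T_j$ lies between $2n_j$ and $\hat N_j$. In an ordinary cell, therefore,
\[
|T_j-N_j|\le|2n_j-N_j|+\min(1,N_j),
\]
and the right side has mean at most $2\sqrt{N_j}$ given $\F$. By the Cauchy--Schwarz inequality, $\sum_{j\le J}\sqrt{N_j}\,(1+y_{(j)})\le\sqrt{JN}\,\|1+y\|_N$. Hence
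\[
\sum_{j\text{ ordinary}}|T_j-N_j|(1+y_{(j)})=O_p(\sqrt{N\log N}).
\]
In probability, $T_j/\kappa$ tends to $(1+e^{-D})/2$ in the omitted cell and to $\min\{2,(1+e^D)/2\}$ in the included cell. The sum of $T_j-N_j$ over these two cells is thus $\{\theta+o_p(1)\}\kappa$, where
\[
\theta=\min\{(1+e^{-D})/2,\ \cosh D-1\}>0 .
\]
It follows that $\sum_jT_j=N\{1+o_p(1)\}$ and
\[
\dipw-\mu_y=\frac{\sum_j(T_j-N_j)(y_{(j)}-\mu_y)}{\sum_jT_j}=\{\theta+o_p(1)\}\frac{\kappa y^*}{N}.
\]
Since $\kappa y^*/N\asymp N^{-1/4}/\log N$, the proof is complete. \qed

\subsection{Proof of Proposition 3}

Let $t_i$ be the coordinate of $x_i$ with a bounded density, let $\xi_i=w_i-1$, and fix an integer $H\ge1$. With probability tending to one, the $t_i$ are at least $N^{-3}$ apart and at least $(1-f_B)N/2$ units have $\xi_i=-1$. Fix such a realization, with $N$ large. Order the units by $t_i$, and divide them into $H$ consecutive blocks $I$ with $\sum_{i\in I}\xi_i^2\ge(1-f_B)N/(4H)$.

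Let $\tau(z)$ be the distance from $z$ to the nearest integer, and put $\phi=\psi\circ\tau-\int_0^1\psi\circ\tau$. This function has period one and mean zero, with $|\phi|\le1$ and $\omega=\int_0^1\phi^2>0$. Let $U$ and $V$ be independent and uniform on $[0,N^5]$ and $[0,1]$. Each $\phi(Ut_i+V)$ has mean zero and variance $\omega$. The integral of $\phi$ over any interval is at most one in absolute value, so for $i\ne j$,
\[
|E\phi(Ut_i+V)\phi(Ut_j+V)|=|E\phi(V)\phi\{U(t_j-t_i)+V\}|\le\frac1{N^5|t_j-t_i|}\le N^{-2}.
\]
Consequently the sum
\[
\sum_{i\in I}\xi_i\big[\psi\{\tau(Ut_i+V)\}-\psi(0)\big]
\]
has variance at least $(\omega-1/N)\sum_{i\in I}\xi_i^2$. For some value $(U_I,V_I)$ its absolute value is therefore at least $c_1\sqrt{N/H}$, where $c_1>0$ does not depend on $H$ or $N$. At least half of the blocks give the same sign.

Define $L(t)=U_It+V_I$ on the intervals spanned by those blocks, and $L(t)=0$ on the intervals spanned by the others. Extend $L$ linearly across the gaps and by constants at the two ends. It has at most $2H$ knots and slopes $O(N^8)$, and $0\le L\le b^k$ for a fixed integer $k$. We now compose sawtooth maps, as in \citet{Te16}. Since $\tau\{b\tau(z)\}=\tau(bz)$, the function $g=\tau\circ L$ is obtained from $L/b^k$ by $k$ applications of $z\mapsto\tau(bz)$. This map is needed only on $[0,1]$, where it has $O(b)$ knots. By Lemma~\ref{lem:net}, $g\in\G$, and by construction
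\[
|\Delta(g)-\Delta(0)|\ge\tfrac12c_1\sqrt{HN}.
\]
Since $H$ is arbitrary, the result follows. \qed

\end{document}
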